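# Almost Symmetric Is Not Enough: Idealized Multi-Policy TD-JEPA Can Lose Near-Optimal Features under Exponentially Small Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** TD-JEPA trains two encoders to predict each other's future values under many policies. Its link to successor measure approximation is proved for tabular encoders, optimal linear predictors and fixed policies with symmetric transition matrices. We study how far symmetry can be relaxed in this model, for doubly stochastic kernels on $S$ states and a fixed discount. For two features, and for either TD-JEPA or its Monte Carlo version, we construct at most $S^3$ policies. All are symmetric except one, which is within $2^{-\Omega(S)}$ of symmetric. From an open set of initializations that achieve 99% of the best possible improvement over the constant feature, training eventually and permanently retains at most 1%. The improvement at stake is inverse polynomial in $S$. For the Monte Carlo dynamics the exponential rate is optimal: with $d$ features, asymmetry $\varepsilon$ raises the loss by at most $2^{O(Sd)}\varepsilon$. With a single policy this factor drops to $O(Sd)$, and to $\Theta(\log S)$ for a shared encoder made of the constant and one other feature.

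## 1 Introduction

Latent-predictive learning builds state representations from reward-free data, by training an encoder to predict its own future outputs. Its use in reinforcement learning (RL) is supported by a common type of guarantee: when transition matrices are symmetric, the idealized learning dynamics improve a low-rank model of the environment (Tang et al., 2023; Khetarpal et al., 2024; Lawson et al., 2025).

Bagatella et al. (2025) carry this theory to zero-shot RL, where a state encoder and a task encoder serve many policies at once. Under symmetry, their Monte Carlo method, MC-JEPA, descends a successor measure approximation loss. Their temporal-difference method, TD-JEPA, follows the corresponding TD updates. They can remove the symmetry assumption by training one encoder backward in time, but that variant is hard to run off-policy, so the algorithm trains both encoders forward.

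Exact symmetry is rare. Such guarantees therefore inform us mainly through the expectation that nearly symmetric environments behave like symmetric ones. Strongly asymmetric chains are known to cause problems (Tang et al., 2023; Le Lan et al., 2023), but we know of no result on how much asymmetry is tolerable. We show that the answer depends on the number of policies.

For the idealized dynamics on doubly stochastic kernels, we prove that **1)** with polynomially many policies and two features, an exponentially small asymmetry in one policy can take TD-JEPA or MC-JEPA from a near-optimal representation to one that adds almost nothing to the constant feature; **2)** for MC-JEPA, no family of policies is more than exponentially sensitive; **3)** for MC-JEPA with one policy, the sensitivity is at most linear in the number of states. In the smallest shared-encoder setting, the worst-case sensitivity of MC-JEPA is $\Theta(\log S)$ for one policy and $2^{\Theta(S)}$ for many.

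The construction works like a gear train. Symmetric policies lock $n$ angles of the representation in the ratios $1:3:\dots:3^n$. The asymmetric policy applies a tiny torque to the fastest angle. The train multiplies that torque by $3^n$, which suffices to haul the representation up the loss.

## 2 Preliminaries

We use the model of Bagatella et al. (2025, Sec. 4). There are $S$ states with the uniform distribution, a discount $\gamma\in(0,1)$, and a finite set $\mathcal Z$ of fixed policies, sampled uniformly. Policy $z$ has transition matrix $P_z$ and successor measure $M_z=(I-\gamma P_z)^{-1}P_z$. Any family of kernels is realized by an MDP with one action per policy.

We write $H=1/(1-\gamma)$ and $u=\mathbf 1/\sqrt S$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$.

**Asymmetry.** All kernels in this paper are doubly stochastic. The *asymmetry* of a family is $\varepsilon=\max_z\|P_z-P_z^\top\|$. Since $M_z-M_z^\top=(I-\gamma P_z)^{-1}(P_z-P_z^\top)(I-\gamma P_z^\top)^{-1}$, we have
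$$\|M_z\|\le H,\qquad \|M_z-M_z^\top\|\le H^2\varepsilon. \tag{1}$$

**Learning dynamics.** The encoders $\phi,\psi\in\mathbb R^{S\times d}$ start with orthonormal columns, and the predictors are optimal at every instant. The two dynamics are
$$\text{MC-JEPA:}\quad \dot\phi=\mathbb E_z(M_z\psi-\phi T_z)T_z^\top,\qquad T_z=\phi^\top M_z\psi, \tag{2}$$
$$\text{TD-JEPA:}\quad \dot\phi=\mathbb E_z(P_z\psi+\gamma P_z\phi T_z-\phi T_z)T_z^\top,\qquad T_z=(I-\gamma\phi^\top P_z\phi)^{-1}\phi^\top P_z\psi. \tag{3}$$
In each case $\psi$ obeys the same equation with $\phi$ and $\psi$ exchanged.

Because $\phi^\top\dot\phi=\psi^\top\dot\psi=0$, both flows preserve the manifold $\mathcal X$ of orthonormal pairs. Both commute with orthogonal changes of basis in each encoder. Both also preserve $\phi=\psi$, which gives the shared-encoder variants.

**Loss and gain.** The successor measure loss at its best predictors is
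$$\mathcal L(\phi,\psi)=\min_{(T_z)}\tfrac12\mathbb E_z\|\phi T_z\psi^\top-M_z\|_F^2=\tfrac12\mathbb E_z\big(\|M_z\|_F^2-\|\phi^\top M_z\psi\|_F^2\big).$$
This is half the expected squared policy evaluation error for a standard Gaussian reward. We write $\mathcal L_t=\mathcal L(\phi_t,\psi_t)$.

The feature $u$ is equally predictable in every environment, so we measure progress beyond it. The *gain* is
$$\mathcal G(\phi,\psi)=\mathcal L(u,u)-\mathcal L(\phi,\psi),\qquad \mathcal G^\star=\max_{\mathcal X}\mathcal G.$$

## 3 A Nearly Symmetric Family of Policies

We first reduce both dynamics to a flow on unit vectors. We then design a landscape for that flow and realize it with policies. Throughout this section $d=2$.

### 3.1 Reduction to one non-constant feature

Let $B_z$ be matrices with $B_zu=B_z^\top u=0$ and $\|B_z\|\le2$. Let $\kappa=S^{-4}$, and set $P_z=uu^\top+N_z$, where

- for TD-JEPA, $N_z=\kappa B_z$ and $\bar\gamma=\gamma\kappa$;
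- for MC-JEPA, $N_z=\kappa B_z(I+\gamma\kappa B_z)^{-1}$ and $\bar\gamma=0$.

Since $\|N_z\|\le3\kappa<1/S$, each $P_z$ is strictly positive and doubly stochastic.

Let $\mathcal N\subset\mathcal X$ be the set of pairs whose spans both contain $u$. Up to changes of basis, these are $\phi=[u,x]$ and $\psi=[u,y]$ with unit vectors $x,y\perp u$.

> **Proposition 1.** The set $\mathcal N$ is invariant. In the rescaled time $\kappa^2t/|\mathcal Z|$,
> $$\dot x=\sum_z\tau_z(I-xx^\top)B_z(y+\bar\gamma\tau_zx),\qquad \tau_z=\frac{x^\top B_zy}{1-\bar\gamma x^\top B_zx}, \tag{4}$$
> and symmetrically for $y$. When $x=y$, this becomes
> $$\dot x=\sum_zh(q_z)(B_z-q_zI)x,\qquad q_z=x^\top B_zx,\qquad h(q)=\frac{q}{(1-\bar\gamma q)^2}. \tag{5}$$

For symmetric $B_z$, Eq. 5 is approximately gradient ascent on $\frac14\sum_zq_z^2$. We can therefore design a landscape as a sum of squares of quadratic forms.

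### 3.2 A chain driven by gears

Fix a small $\delta>0$ and set
$$\beta=\delta^5,\qquad r_j=\frac1{j+1000}\ \ (j\ge0),\qquad \eta=10^{-6}\beta r_0^4,\qquad \mu=10^{-4}\eta^2,\qquad k=\lceil100/\eta\rceil.$$
None of these depends on $S$. Let $n$ be the largest integer with $(k+1)(2n+3)\le S-1$, so that $n=\Theta(S)$. Identify a subspace $\mathcal E\subset u^\perp$ isometrically with $\mathbb R^{k+1}\otimes\mathbb R^{2n+3}$.

We will follow product features $x=w\otimes g$ with $|w|=|g|=1$. The vector $w=(w_0,\dots,w_k)$ is a position along a chain. The vector $g=(s,\zeta_0,\dots,\zeta_n)\in\mathbb R\times\mathbb C^{n+1}$ holds a slack coordinate and the gears.

Let $A$ be the adjacency matrix of the path $0,\dots,k$, and let $a_l=1-(1-\beta)l/k$. Put $W_{ll'}=a_{\max(l,l')}$ if $|l-l'|\le1$ and $W_{ll'}=0$ otherwise, with the single exception $W_{kk}=\delta$. With $\zeta_{-1}=s$ and $r_{-1}=0$, put $b_{ij}=1+r_i^2+r_j^2-\mathbf 1\{i=j\ge0\}$.

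Let $\mathcal Q$ be the following list of complex-valued quadratic forms, where pairs of indices are ordered.

| Type | Form | Purpose |
|---|---|---|
| chain | $\sqrt{W_{ll'}}\,w_lw_{l'}$, for $\lvert l-l'\rvert\le1$ | a gentle slope, with a pit at site $k$ |
| hop | $\sqrt\beta\,w^\top(I+\frac\mu\beta A)w$ | lets mass enter an empty site |
| radius | $\sqrt{\beta b_{ij}}\,\zeta_i\zeta_j$, for $-1\le i,j\le n$ | holds $\lvert\zeta_j\rvert$ near $r_j$ |
| gear | $\sqrt{10^{-3}\beta}\,(\zeta_j^2+\bar\zeta_j\zeta_{j+1})$, for $0\le j<n$ | holds $\arg\zeta_{j+1}$ near $3\arg\zeta_j$ |
| coupling | $10^{-2}\sqrt\beta\,\big(\zeta_0^2+10^{-2}r_0^2\sum_l\mathrm i^lw_l^2\big)$ | moves $w$ as $\zeta_0$ turns |

### 3.3 From quadratic forms to policies

Each $Q\in\mathcal Q$ can be written as $w^\top Cw+g^\top C'g$ with complex symmetric $C,C'$. Let $C_Q=C\otimes I+I\otimes C'$. For each $Q$ and each $n$-th root of unity $\omega$, we include a policy with the real symmetric matrix
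$$B_{Q,\omega}=\sqrt{2/n}\;\mathrm{Re}(\omega C_Q).$$

Let $J$ be the skew map on $\mathbb R^{2n+3}$ that multiplies $\zeta_n$ by $\mathrm i$ and annihilates the other coordinates. The only asymmetric policy is the *drive*,
$$B_*=\sqrt\beta\,I+\frac{\nu}{h(\sqrt\beta)}\,I\otimes J,\qquad \nu=\frac{200}{3^nr_n^2}.$$
All these matrices are extended by zero on $\mathcal E^\perp$.

## 4 Theoretical Analysis

### 4.1 Exponentially small asymmetry suffices

> **Theorem 1.** Fix $\gamma,\delta\in(0,1)$, let $d=2$, and choose either TD-JEPA or MC-JEPA. There is $c>0$ such that the following holds for all sufficiently large $S$.
>
> There is a family of at most $S^3$ strictly positive doubly stochastic kernels on $S$ states, all but one symmetric, with $0<\varepsilon\le2^{-cS}$ and $\mathcal G^\star\ge S^{-12}$. There are also an open set $\mathcal U\subset\mathcal X$ and a time $t^\star\le S^6/\varepsilon^2$ such that:
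>
> 1. every pair in $\mathcal U$ has $\mathcal G\ge(1-\delta)\mathcal G^\star$;
> 2. every trajectory from $\mathcal U$ has $\mathcal G(\phi_t,\psi_t)\le\delta\mathcal G^\star$ for all $t\ge t^\star$;
> 3. $\mathcal U$ contains a pair $\phi_0=\psi_0=[u,x_0]$. If the asymmetric kernel is replaced by a suitable symmetric one within distance $2^{-cS}$, the trajectory from this pair keeps $\mathcal G\ge(1-\delta)\mathcal G^\star$ forever.

The three statements rule out other explanations of the failure. The initialization is nearly globally optimal. The same algorithm from the same point keeps its gain once the asymmetry is removed, so bootstrapping alone is not responsible. Moreover, the covariances equal the identity throughout, so the non-collapse theorem of Bagatella et al. gives no warning.

### 4.2 The exponential rate is optimal

For MC-JEPA, the loss is nonincreasing when $\varepsilon=0$. The next result is the robust form of that guarantee.

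> **Theorem 2.** There is an absolute constant $C$ such that, for any $d$ and any family of doubly stochastic kernels with asymmetry $\varepsilon$, every MC-JEPA trajectory in $\mathcal X$ satisfies
> $$\mathcal L_t-\mathcal L_0\le\min\big\{dH^6\varepsilon^2t,\ C^{Sd}H^3\varepsilon\big\}.$$

Theorem 1 limits the improvement of both terms when $d=2$. In its examples, the first term is attained at $t^\star$ up to a factor polynomial in $S$, hence polylogarithmic in $1/\varepsilon$. The exponential in the second term cannot be replaced by $2^{o(S)}$.

### 4.3 A single policy is robust

> **Theorem 3.** Consider MC-JEPA with one doubly stochastic kernel of asymmetry $\varepsilon$.
>
> 1. For any $d$, any initialization in $\mathcal X$ and all $t\ge0$, we have $\mathcal L_t-\mathcal L_0\le7dSH^3\varepsilon$.
> 2. If $\phi_0=\psi_0=[u,x_0]$, then $\mathcal L_t-\mathcal L_0\le8(1+\lceil\log_2S\rceil)H^3\varepsilon$.
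> 3. For every $S\ge3$, some kernel with $\varepsilon>0$ and some initialization as in statement 2 give $\lim_{t\to\infty}(\mathcal L_t-\mathcal L_0)\ge\frac{\ln S-1}{2\pi}\varepsilon$.

Define the *sensitivity* of MC-JEPA as the supremum of $(\mathcal L_t-\mathcal L_0)/\varepsilon$ over families with $\varepsilon>0$, initializations and times. For $d=2$ and fixed $\gamma$, Theorems 1–3 give the following.

| Initializations | One policy | Many policies |
|---|---|---|
| $\phi_0=\psi_0=[u,x_0]$ | $\Theta(\log S)$ | $2^{\Theta(S)}$ |
| all of $\mathcal X$ | between $\Omega(\log S)$ and $O(S)$ | $2^{\Theta(S)}$ |

Under exact symmetry, the guarantee for many policies reads like the guarantee for one. Under approximate symmetry, the two are very different.

## 5 Conclusion

In the worst case, the symmetry assumption behind forward-only, multi-policy latent prediction cannot be relaxed even to inverse-polynomial accuracy. In particular, approximate symmetry is no substitute for the backward-in-time correction of Bagatella et al. (2025, App. C).

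Our examples limit what can be proved, and we do not claim that they are typical. Their constants are very poor, their absolute gain is inverse polynomial, and we do not bound the size of $\mathcal U$. The failure is also slow, as Theorem 2 shows it must be for MC-JEPA. Upper bounds for TD-JEPA, the sensitivity with a bounded number of policies, and the effect of training the policies are left open here.

# Appendix

## A Extended Related Work

**Latent-predictive dynamics.** Tang et al. (2023) prove monotonicity for one symmetric policy. They observe that it can fail without symmetry, and propose backward prediction as a remedy. Le Lan et al. (2023) exhibit a rotating TD representation on a deterministic three-cycle. Neither work quantifies the effect of a small asymmetry.

Senge (2026, §10.37.5) reports that each ordered absolute eigenvalue of the predictor is nondecreasing for one symmetric policy. Our proof of Theorem 3, statement 1, is a perturbative two-encoder counterpart of that fact.

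**Other failures of predictive objectives.** Pendharkar (2026) and Xu (2026) study objectives that prefer undesirable features. In Theorem 1 the successor measure loss prefers the initial features, and the dynamics leave them anyway.

**Borrowed ideas.** The gear train is a complex analogue of Nesterov's Chebyshev–Rosenbrock function, a quartic with an exponentially long valley (see Gürbüzbalaban and Overton, 2012). Moving a localized state with a slowly rotating periodic potential is the idea of the Thouless (1983) pump. Theorem 2 rests on a quantitative Sard bound in the spirit of Yomdin (1983), which we prove by the talweg method of D'Acunto and Kurdyka (2006). The Schur-form estimate and the harmonic triangular matrix in Theorem 3 come from the theory of nearly Hermitian matrices (Kahan, 1975).

## B Proofs

### B.1 Proof of Proposition 1

For $\phi=[u,x]$ and $\psi=[u,y]$, the predictor is $T_z=\mathrm{diag}(H,\kappa\tau_z)$ in both dynamics. For MC-JEPA this uses $M_z=Huu^\top+\kappa B_z$.

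The first column of the residual in Eq. 2 or 3 vanishes, because $M_zu=Hu$ and $1+\gamma H=H$. The second column is $\kappa B_z(y+\bar\gamma\tau_zx)-\kappa\tau_zx$, which is orthogonal to $x$. Multiplying it by $\kappa\tau_z$ gives Eq. 4. When $x=y$ we have $\tau_z(1+\bar\gamma\tau_z)=h(q_z)$, which gives Eq. 5. ∎

### B.2 Proof of Theorem 1

We use the family of Section 3 and the rescaled time. It suffices to treat small $\delta$ and to prove the theorem with $4\delta$ in place of $\delta$. We fix $\delta$ first and then take $S$ large.

The constants in $O(\beta)$ and $O(\delta^{9/2})$ are absolute. Other implied constants may depend on $\gamma$ and $\delta$, but never on $S$. Note that $|\mathcal Z|=n|\mathcal Q|+1\le S^3$ and $\kappa=o(r_n^3)$.

**Step 1: the gain.** Let $F(x,y)=\sum_z(x^\top B_zy)^2$. For $n\ge3$, summing over the roots of unity gives
$$\sum_\omega(x^\top B_{Q,\omega}y)(x'^\top B_{Q,\omega}y')=\mathrm{Re}\big(\overline{x^\top C_Qy}\;x'^\top C_Qy'\big). \tag{6}$$

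View the projections of $x,y$ on $\mathcal E$ as $(k+1)\times(2n+3)$ matrices $X,Y$. Both $XY^\top$ and $X^\top Y$ have Frobenius norm at most $|x||y|$.

- For a chain form, $x^\top C_Qy$ is $\sqrt{W_{ll'}}\le1$ times the $(l,l')$ entry of the symmetric part of $XY^\top$.
- A radius or gear form combines boundedly many entries of $X^\top Y$, with coefficients of order $\sqrt\beta$. Each entry occurs in boundedly many forms.
- The hop, coupling and drive matrices have norm at most $2\sqrt\beta$.

Hence
$$\text{the chain policies contribute at most }|x|^2|y|^2\text{ to }F,\text{ and all others }O(\beta)|x|^2|y|^2. \tag{7}$$
In particular $F\le2$ on unit vectors, so $\|B_z\|\le2$ as required.

Let $K=\kappa^2/(2|\mathcal Z|)$. We have $M_z=Huu^\top+\kappa B_z+O(\kappa^2)$ in operator norm, and $\kappa\sqrt{|\mathcal Z|}\to0$. Therefore, uniformly on $\mathcal N$,
$$\mathcal G=K\,\big(F(x,y)+o(1)\big). \tag{8}$$

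The maximum of $\mathcal G$ is attained on $\mathcal N$. To see this, write any pair, up to changes of basis, as
$$\phi=[u\cos a+x_1\sin a,\ x],\qquad \psi=[u\cos b+y_1\sin b,\ y],$$
with $a,b\in[0,\pi/2]$ and unit vectors $x,x_1,y,y_1\perp u$. Define
$$V=2-|\phi^\top u|^2-|\psi^\top u|^2=\sin^2a+\sin^2b.$$
Expanding the four entries of $\phi^\top M_z\psi$ and using $\cos^2a\cos^2b\le1-V/2$ gives
$$\|\phi^\top M_z\psi\|_F^2\le H^2(1-V/2)+(x^\top M_zy)^2+O(\kappa V).$$
For large $S$, the pair $([u,x],[u,y])$ is therefore at least as good as $(\phi,\psi)$. It also lies within distance $O(\sqrt V)$ of $(\phi,\psi)$.

Let $x_0=e_0\otimes g_0$, where $g_0$ has $\zeta_j=r_j$ for all $j$ and $s>0$. Since $W_{00}=1$, we have $F(x_0,x_0)\ge1$. Thus
$$(1-o(1))K\le\mathcal G([u,x_0],[u,x_0])\le\mathcal G^\star\le(1+\delta)K. \tag{9}$$

**Step 2: motion on product features.** On $\mathcal E$, every $B_z$ has the form $C\otimes I+I\otimes C'$. Eq. 5 therefore preserves the product features $w\otimes g$, which are locally isometric to a product of two spheres. In Steps 2–5 we follow the trajectory from $x=y=x_0$, and gradients are taken on this product. We write $Jx$ for $w\otimes Jg$.

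The drive has $q_*=\sqrt\beta$ and contributes exactly $\nu Jx$. Let $U=\frac14\sum_{Q\in\mathcal Q}|Q|^2$. Since $h(q)=q(1+O(\kappa))$, Eqs. 6–7 and Cauchy–Schwarz give
$$\dot x=\nabla U+\nu Jx+O(\kappa). \tag{10}$$

The error here is much larger than $\nu$, so we also need a finer description. The policies of a form $Q$ together contribute $\mathrm{Re}\big(\bar c_Q(C_Q-QI)\big)x$, where
$$\bar c_Q=\sqrt{2/n}\,\sum_\omega\omega\,h\big(\sqrt{2/n}\,\mathrm{Re}(\omega Q)\big).$$
Expand $h(q)=\sum_{j\ge1}j\bar\gamma^{j-1}q^j$. The first term of $\bar c_Q$ is $\bar Q$, and the $j$-th has modulus at most $2j\kappa^{j-1}|Q|^j$.

For $j\le n-2$, all powers of $\omega$ in the $j$-th term have exponents strictly between $-n$ and $n$, so only exponent zero survives the sum. That term therefore vanishes for even $j$, and is a real constant times $\bar Q|Q|^{j-1}$ for odd $j$. Consequently
$$c_Q=\Gamma'(|Q|^2)\,Q+O\big(n(2\kappa)^{n-2}\big)$$
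for a real polynomial $\Gamma$ with $\Gamma(0)=0$ and $\Gamma'=1+O(\kappa)$ on $[0,4]$. Summing over the $O(n^2)$ forms gives
$$\dot x=\nabla\tilde U+\nu Jx+O(\kappa^{n/2}),\qquad \tilde U=\tfrac14\sum_Q\Gamma(|Q|^2)\in[0,1]. \tag{11}$$

Finally, the orthant $w\ge0$ is invariant. Indeed, suppose $w_l=0$. The chain forms involving $l$ vanish, and so do their coefficients $c_Q$. The only contribution to $\dot w_l$ then comes from the hop form, and it is a positive multiple of $(Aw)_l\ge0$.

**Step 3: the gears never slip.** Write $\zeta_j=R_je^{\mathrm i\theta_j}$, with continuous angles starting at zero, and let $\Delta_j=\theta_{j+1}-3\theta_j$. We claim that the trajectory remains in the region
$$s>0,\qquad \Big|\frac{R_j}{s\,r_j}-1\Big|\le0.01\ \ (0\le j\le n),\qquad |\Delta_j|\le0.01\ \ (0\le j<n). \tag{12}$$
In this region $s\ge0.999$, because $\sum_jr_j^2\le1/999$. It follows that $R_j/r_j\in[0.989,1.01]$, and that $R_i/r_j\in[0.98,1.02]$ whenever $|i-j|\le2$.

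On the sphere, the radius and gear forms contribute to $U$ the quantity
$$\frac\beta4\Big[1+\sum_{j=0}^n(2r_j^2R_j^2-R_j^4)+10^{-3}\sum_{j=0}^{n-1}\big(R_j^4+R_j^2R_{j+1}^2+2R_j^3R_{j+1}\cos\Delta_j\big)\Big].$$
We use this expression to extend $U$ off the sphere. The extension does not depend on $s$.

*Radial faces.* Projecting the gradient on the sphere subtracts a multiple of $g$, which does not change the ratios $R_j/s$. Eq. 10 thus gives
$$s\,\frac{d}{dt}\frac{R_j}s=\frac{\partial U}{\partial R_j}+O(\kappa)=\beta(r_j^2-R_j^2)R_j+E_j+O(\kappa).$$
The gear forms contribute at most $4\cdot10^{-3}\beta(1.02r_j)^3$ to $|E_j|$. The coupling contributes only for $j=0$, and at most $1.1\cdot10^{-4}\beta r_0^3$. Hence $|E_j|\le0.005\beta r_j^3$.

On either radial face, the first term points inward and has modulus at least $0.017\beta r_j^3$. Since $\kappa=o(r_n^3)$, the field points strictly inward.

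*Angular faces.* The gear forms contribute to $\dot\theta_j$ the amount
$$\frac{10^{-3}\beta}2\Big(3R_jR_{j+1}\sin\Delta_j-\frac{R_{j-1}^3}{R_j}\sin\Delta_{j-1}\Big),$$
with absent terms omitted at the two ends. Every monomial in the radii that appears in $\dot\Delta_j$ lies in $[0.92,1.09]\,r_j^2$. On the face $\Delta_j=0.01$, the gear contribution to $\dot\Delta_j$ is therefore at most
$$\frac{10^{-3}\beta r_j^2}2\,\sin(0.01)\,(-10\cdot0.92+6\cdot1.09)<-1.3\cdot10^{-5}\beta r_j^2.$$

The coupling changes only $\dot\theta_0$, by at most $10^{-6}\beta r_0^2$. The drive and the error in Eq. 10 contribute $O(\nu+\kappa/r_n)=o(r_n^2)$. Hence $\dot\Delta_j<0$ on this face. The opposite face is symmetric, which proves the claim.

Define the *clock* $\alpha=2\theta_n/3^n$. Since $\theta_n/3^n-\theta_0=\sum_j\Delta_j/3^{j+1}$ and $|\dot x|=O(1)$,
$$|\alpha-2\theta_0|\le0.01,\qquad |\dot\alpha|=O(n3^{-n}). \tag{13}$$

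**Step 4: the clock cannot be stopped.** Let $\xi$ be the tangent field with components $\mathrm i\,3^j\zeta_j$, and zero on $s$ and $w$. Its flow multiplies each radius form and each gear form by a phase, and fixes the chain and hop forms. Only the coupling contributes to $\langle\nabla\tilde U,\xi\rangle$, so $|\langle\nabla\tilde U,\xi\rangle|\le1$.

By contrast, $\langle\nu Jx,\xi\rangle=\nu3^nR_n^2\ge195$. Eq. 12 and $r_j/r_{j+1}\le1.001$ also give
$$|\xi|^2\le1.05\cdot9^nR_n^2\sum_{i\ge0}(1.001^2/9)^i\le(1.1\cdot3^nR_n)^2.$$
Thus the field $Y=\nabla\tilde U+\nu Jx$ satisfies
$$|Y|\ge\langle Y,\xi\rangle/|\xi|\ge0.9\,\nu R_n.$$

Consider $\tilde U+100\alpha=\tilde U+\nu r_n^2\theta_n$. Its gradient is $Y+\nu(r_n^2/R_n^2-1)Jx$, which is within $0.05\,\nu R_n$ of $Y$. By Eq. 11, so is $\dot x$, because $\kappa^{n/2}=o(\nu r_n)$. Therefore
$$\frac d{dt}(\tilde U+100\alpha)\ge(0.81-0.09-0.0025)\,\nu^2R_n^2\ge\tfrac12\nu^2r_n^2.$$
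Since $\tilde U\in[0,1]$, for all $t'\ge t$ we obtain
$$\alpha(t')-\alpha(t)\ge\frac{\nu^2r_n^2}{200}(t'-t)-0.01. \tag{14}$$

**Step 5: the clock moves $w$ to the end of the chain.** Let $p_j=w_j^2$. Eq. 10 gives
$$\dot w=(I-ww^\top)(D+\mu_tA)w+O(\kappa),$$
where $\mu_t=\mu(1+\frac\mu\beta w^\top Aw)\in[\mu/2,2\mu]$, and $D$ is diagonal with
$$D_j=(Wp)_j+\eta\,\mathrm{Re}(\bar Z\,\mathrm i^j),\qquad Z=\zeta_0^2/r_0^2+10^{-2}\sum_l\mathrm i^lp_l.$$
Eqs. 12–13 imply $|Z-e^{\mathrm i\alpha}|\le0.05$. So $D_j$ is within $0.05\eta$ of $(Wp)_j+\eta\cos(\alpha-j\pi/2)$.

Fix $l<k$ and put $\alpha_l=\alpha-l\pi/2$. At the sites $l-1,l,l+1,l+2$, the cosines are $-\sin\alpha_l$, $\cos\alpha_l$, $\sin\alpha_l$ and $-\cos\alpha_l$. Call a window $\mathcal I$ *active* in either of these cases:

- $\mathcal I=\{l\}$ and $|\alpha_l|\le0.5$;
- $\mathcal I=\{l,l+1\}$ and $\alpha_l\in[0.2,\pi/2-0.2]$.

The cosines inside an active window exceed those at its neighbouring sites by at least $0.39$.

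*An active window retains its mass.* Let $m=\sum_{j\notin\mathcal I}p_j$, and suppose that $m\le m_0:=\eta/100$. The definition of $W$ gives

- $(Wp)_j\ge a_l-1/k-m$ for $j\in\mathcal I$;
- $(Wp)_j\le a_l+m$ for $j\notin\mathcal I$, and also for $j=l$;
- $(Wp)_j\le m$ if $j$ is at distance at least two from $\mathcal I$.

We have $1/k+2m\le0.03\eta$ and $a_l\ge\beta\ge4\eta$. Hence every $D_j$ inside an active window exceeds every $D_j$ outside it by at least $\eta/4$. At $m=m_0$ this yields
$$\dot m\le-\tfrac\eta2m_0(1-m_0)+8\mu+O(\kappa)<0.$$
So $m\le m_0$ persists for as long as the window is active.

*The mass passes to the next site.* Suppose that $\mathcal I=\{l,l+1\}$, $m\le m_0$ and $\alpha_l\in[\pi/2-0.5,\pi/2-0.2]$. Then $\sin\alpha_l-\cos\alpha_l\ge0.39$, so $D_{l+1}$ exceeds every other $D_j$ by at least $\eta/4$. Whenever $p_{l+1}\le1-m_0$,
$$\dot w_{l+1}\ge w_{l+1}\Big(\frac{\eta m_0}4-4\mu\Big)+\frac\mu2w_l-O(\kappa)\ge\frac\mu2(w_l+w_{l+1})-O(\kappa)\ge\frac\mu3.$$
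Here we used $w\ge0$. Thus $p_{l+1}\ge1-m_0$ is reached within time $3/\mu$, and it persists while $\alpha_l$ stays in this range.

*Induction.* Let $t_l$ be the first time at which $\alpha_l\ge-0.2$. It is finite by Eq. 14. We show that $p_l(t_l)\ge1-m_0$ for all $l\le k$. This holds at $t_0=0$. Assume it for some $l<k$, and recall that the clock never falls more than $0.01$ below an earlier value.

From $t_l$ until $\alpha_l$ first reaches $0.3$, the window $\{l\}$ is active. From then until $t_{l+1}$, the window $\{l,l+1\}$ is active. From the first time $\alpha_l=\pi/2-0.4$ until $t_{l+1}$, the passing condition holds. By Eq. 13, this last period lasts $\Omega(3^n/n)$, which exceeds $3/\mu$. The induction follows.

We conclude that
$$p_k(t_k)\ge1-m_0>1-\delta^3,\qquad t_k=O(\nu^{-2}r_n^{-2}). \tag{15}$$

**Step 6: the end of the chain is a trap in the whole of $\mathcal X$.** We now drop the restrictions to shared encoders and product features. Let $\Pi=e_ke_k^\top\otimes I$ and $\chi=\|\phi^\top\Pi\psi\|_F$.

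First work on $\mathcal N$, with signs chosen so that $\chi=x^\top\Pi y$. By Eqs. 4 and 7,
$$\dot x=\sum_z(x^\top B_zy)(I-xx^\top)B_zy+O(\kappa),$$
and symmetrically for $y$. Suppose that $\chi\ge1-\delta^3$. Then $|(I-\Pi)x|^2$ and $|(I-\Pi)y|^2$ are at most $2\delta^3$. We split the policies into three groups.

- The form $\sqrt\delta\,w_k^2$ contributes at most $\delta$ to $F$. By Eq. 6, its contribution to $\dot\chi$ is $\delta\chi(|\Pi x|^2+|\Pi y|^2-2\chi^2)\ge2\delta\chi^2(1-\chi)$.
- The chain forms with $l,l'<k$ see only $(I-\Pi)x$ and $(I-\Pi)y$. By Eq. 7 and Cauchy–Schwarz, they contribute at most $4\delta^6$ to $F$ and $O(\delta^{9/2})$ to $\dot\chi$.
- The two remaining chain forms have weight $a_k=\beta$. Together with all other policies, they contribute $O(\beta)$ to both $F$ and $\dot\chi$.

It follows that $F\le2\delta$ on $\mathcal N\cap\{\chi\ge1-\delta^3\}$. On $\mathcal N\cap\{\chi=1-\delta^3\}$ we have
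$$\dot\chi\ge\delta^4-O(\delta^{9/2})-O(\kappa)>0.$$

Next we show that $\mathcal N$ attracts nearby pairs, working in the original time. Let $e=(I-\phi\phi^\top)u$. Eqs. 2–3 give $\frac d{dt}|\phi^\top u|^2=2\,\mathbb E_z\,e^\top P_zv_z$, where
$$v_z=(I-\gamma P_z)^{-1}\psi T_z^\top\phi^\top u\ \ \text{(MC)},\qquad v_z=(\psi+\gamma\phi T_z)T_z^\top\phi^\top u\ \ \text{(TD)}.$$
In both cases $v_z=H^2u$ on $\mathcal N$, and $v_z$ is Lipschitz on $\mathcal X$ with a constant depending only on $\gamma$. Thus $v_z=H^2u+O(\sqrt V)$.

Since $e^\top P_z=|e|^2u^\top+e^\top N_z$, $N_zu=0$ and $|e|^2\le V$,
$$e^\top P_zv_z=H^2|e|^2+O(V^{3/2}+\kappa V).$$
Adding the same computation for $\psi$ gives $\dot V=-2H^2V+O(V^{3/2}+\kappa V)$. This is at most $-V$ when $V$ is small.

By compactness and continuity, for sufficiently small $v>0$ the open set
$$\mathcal T=\{V<v,\ \chi>1-\delta^3\}\subset\mathcal X$$
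is forward invariant. By Eq. 8, we may also choose $v$ so that $\mathcal G\le3\delta K$ on $\mathcal T$.

**Step 7: conclusion.** By Eq. 15, the trajectory from $([u,x_0],[u,x_0])$ lies in $\mathcal T$ at the original time $t^\star=|\mathcal Z|t_k/\kappa^2$. By continuous dependence, so does every trajectory from some neighbourhood $\mathcal U$ of this pair. Eq. 9 lets us shrink $\mathcal U$ so that $\mathcal G\ge(1-4\delta)\mathcal G^\star$ on it. Eq. 9 also gives $3\delta K\le4\delta\mathcal G^\star$ and $\mathcal G^\star\ge S^{-12}$. This proves statements 1 and 2.

Only the drive is asymmetric, and $0<\varepsilon=O(\kappa\nu)=o(3^{-n})$ with $n=\Theta(S)$. Moreover, $t^\star=O\big(S^5/(\kappa\nu)^2\big)\le S^6/\varepsilon^2$.

For statement 3, set $\nu=0$. This moves one kernel by $O(\kappa\nu)$ and leaves Step 1 valid. Eq. 5 is now exact gradient ascent on
$$\sum_z\int_0^{q_z}h(q)\,dq=\tfrac12(1+O(\kappa))F(x,x).$$
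So $F(x,x)\ge1-O(\kappa)$ for all time, and Eqs. 8–9 finish the proof. ∎

### B.3 Proof of Theorem 2

Write $\Pi_\phi=\phi\phi^\top$ and $\Pi_\psi=\psi\psi^\top$. The gradient of $\mathcal L$ on $\mathcal X$ is given by
$$-\nabla_\phi\mathcal L=(I-\Pi_\phi)\,\mathbb E_zM_z\Pi_\psi M_z^\top\phi,\qquad -\nabla_\psi\mathcal L=(I-\Pi_\psi)\,\mathbb E_zM_z^\top\Pi_\phi M_z\psi.$$
Eq. 2 gives $\dot\phi=-\nabla_\phi\mathcal L$ and $\dot\psi=(I-\Pi_\psi)\mathbb E_zM_z\Pi_\phi M_z^\top\psi$. By Eq. 1,
$$\|M_z\Pi_\phi M_z^\top-M_z^\top\Pi_\phi M_z\|\le2H^3\varepsilon. \tag{16}$$
With $\rho=2\sqrt d\,H^3\varepsilon$, we obtain
$$\dot{\mathcal L}\le-|\nabla\mathcal L|^2+\rho|\nabla\mathcal L|\le\rho^2/4.$$
This proves the first bound.

When the trajectory first reaches a level above $\mathcal L_0$, we have $\dot{\mathcal L}\ge0$ and hence $|\nabla\mathcal L|\le\rho$. So $\mathcal L_t-\mathcal L_0$ is at most the Lebesgue measure of $\Sigma=\mathcal L(\{|\nabla\mathcal L|\le\rho\})$.

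To bound this measure we use Milnor's theorem (1964): the common real zero set of polynomials of degree at most $D$ in $m$ variables has at most $D(2D-1)^{m-1}$ connected components.

Let $N=2Sd$. The manifold $\mathcal X\subset[-1,1]^N$ is defined by $r=d(d+1)\le N$ quadratic equations $f_i=0$ with independent gradients. On $\mathcal X$, the loss is a quartic polynomial, and $|\nabla\mathcal L|^2$ is a polynomial $G$ of degree at most 10.

Write $\partial$ for the ambient gradient. For $a\in\mathbb R^N$, define
$$\Theta_a=\Big\{(x,\lambda)\in\mathcal X\times\mathbb R^{1+r}:\ \lambda_0\,\partial\mathcal L+\sum_i\lambda_i\,\partial f_i-\partial G=a\Big\}.$$
The space $\mathcal X\times\mathbb R^{1+r}$ has dimension $N+1$. By Sard's theorem, $\Theta_a$ is a smooth curve for almost every $a$.

Fix such an $a$. For each coordinate $x_i$ and almost every $b$, the set $\Theta_a\cap\{x_i=b\}$ is discrete, again by Sard's theorem. It is defined by polynomials of degree at most 9 in at most $2N+1$ variables, so it has at most $9\cdot17^{2N}$ points. Integrating over $b\in[-1,1]$ and summing over $i$ gives
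$$\int_{\Theta_a}|dx|\le18N\cdot17^{2N}.$$

Let $\ell\in\Sigma$ be a regular value of $\mathcal L$ on $\mathcal X$, and minimize $G+a^\top x$ over the level set $\{\mathcal L=\ell\}$. By Lagrange's rule, the minimizer lifts to $\Theta_a$. It also satisfies $G\le\rho^2+2|a|\sqrt N$. Critical values have measure zero, and $|d\mathcal L|\le\sqrt G\,|dx|$ along the curve. Therefore
$$|\Sigma|\le\big(\rho^2+2|a|\sqrt N\big)^{1/2}\cdot18N\cdot17^{2N}.$$
Letting $a\to0$ gives $|\Sigma|\le18N\cdot17^{2N}\rho\le C^{Sd}H^3\varepsilon$. ∎

### B.4 Proof of Theorem 3

We drop the index $z$. By Theorem 2, we may assume that $\varepsilon>0$.

**Statement 1.** The matrix $T=\phi^\top M\psi$ is real analytic in time. By Rellich's theorem, a real analytic curve of symmetric matrices has analytic eigenvalues and orthonormal eigenvectors (Kato, 1966, Ch. II). Apply this to $\left(\begin{smallmatrix}0&T\\T^\top&0\end{smallmatrix}\right)$. Each ordered singular value $\sigma$ of $T$ is then locally Lipschitz, and $\dot\sigma=a^\top\dot Tb$ almost everywhere, for a unit singular pair $(a,b)$.

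Put $x=\phi a$, $y=\psi b$ and $\rho=2H^3\varepsilon$. Define the residuals
$$e_1=(I-\Pi_\phi)My=My-\sigma x,\qquad e_2=(I-\Pi_\psi)M^\top x=M^\top x-\sigma y.$$
Then $\dot\phi a=\sigma e_1$. By Eq. 16, $\dot\psi b=\sigma e_2+(I-\Pi_\psi)e_3$ for some $e_3$ with $|e_3|\le\rho$. With $R^2=|e_1|^2+|e_2|^2$, we get
$$\dot\sigma\ge\sigma R^2-\rho R.$$
So $\dot\sigma<0$ forces $\sigma R<\rho$.

The vector $(x,y)$ is an approximate eigenvector of $\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$ with residual $R$. Hence some singular value $s_j$ of $M$ satisfies $|\sigma-s_j|\le R$. If $\dot\sigma<0$, there are two cases:

- if $s_j\le2\sigma$, then $|\sigma^2-s_j^2|\le3\rho$;
- otherwise, $\sigma^2\le\sigma(s_j-\sigma)\le\rho$.

Thus $\sigma^2$ can decrease only while it lies in a fixed union of intervals of total length at most $(6S+1)\rho\le7S\rho$. Its net decrease is at most that length. Summing over the $d$ singular values gives $\mathcal L_t-\mathcal L_0\le\frac d2\cdot7S\rho=7dSH^3\varepsilon$.

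**Statement 2.** Let $G$ be the restriction of $M$ to $u^\perp$, and let $q=x^\top Gx$. As in Proposition 1, $\dot x=q(G-qI)x$ and $\mathcal L=\mathrm{const}-q^2/2$.

Points with $q=0$ are stationary. Replacing $G$ by $-G$ changes neither the flow nor the loss, so we may assume that $q>0$ throughout. In the time $s=\int q\,dt$,
$$x(s)=e^{sG}x_0/|e^{sG}x_0|.$$
Put $\varepsilon'=H^2\varepsilon$ and $\Delta=(1+\lceil\log_2S\rceil)\varepsilon'$. Since $0<q\le H$, it suffices to prove that $q(s)\ge q(0)-8\Delta$.

*Short times.* Let $R=|(\frac12(G+G^\top)-qI)x|$. Then $dq/ds\ge2R^2-\varepsilon'R\ge-\varepsilon'^2/8$. This settles the case $s\le1/\Delta$.

*Long times.* Take a complex Schur form of $G$ whose diagonal has increasing real parts $\lambda_i$. Its strictly upper triangular part equals that of $G-G^*$. Recursive halving splits this part into at most $\lceil\log_2S\rceil$ layers. Each layer consists of submatrices of $G-G^*$ in disjoint rows and columns, so it has norm at most $\varepsilon'$. The imaginary parts on the diagonal are at most $\varepsilon'/2$ in modulus. Therefore
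$$G=\mathrm{diag}(\lambda_i)+E,\qquad E\text{ upper triangular},\qquad \|E\|\le\Delta.$$

For a real unit vector $v$, let $v_{\ge c}$ collect its Schur coordinates with $\lambda_i\ge c$. These coordinates evolve autonomously under $e^{sG}$, so
$$|e^{sG}v|\ge e^{(c-\Delta)s}|v_{\ge c}|.$$

Let $\bar\lambda=\sum_i\lambda_i|v_i|^2\ge v^\top Gv-\Delta$, and let $c_0=\bar\lambda-2\Delta$. Some $c\ge c_0$ satisfies $|v_{\ge c}|^2\ge e^{-(c-c_0)/\Delta}$, since otherwise
$$2\Delta=\bar\lambda-c_0\le\int_{c_0}^\infty|v_{\ge c}|^2\,dc\le\Delta.$$
For this $c$ and any $s\ge1/\Delta$,
$$\ln|e^{sG}v|\ge(c-\Delta)s-\frac{c-c_0}{2\Delta}\ge(c_0-\Delta)s\ge(v^\top Gv-4\Delta)s.$$

Apply this inequality to $(G,x_0)$ and to $(-G,x(s))$. The two left sides sum to zero, so $q(0)-q(s)\le8\Delta$.

**Statement 3.** Identify $u^\perp$ with $\mathbb R^{S-1}$. Let $K_{ij}=1/(j-i)$ for $j>i$, and $K_{ij}=0$ otherwise. Hilbert's inequality (Hardy et al., 1934) states that $\|K-K^\top\|\le\pi$. For small $\lambda>0$, set
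$$G=\tfrac12I+\lambda K\ \text{ on }u^\perp,\qquad P=uu^\top+G(I+\gamma G)^{-1}.$$

At $\lambda=0$, the matrix $P$ is a strict convex combination of $uu^\top$ and the identity. So for small $\lambda$ it is strictly positive and doubly stochastic. Its successor measure restricts to $G$ on $u^\perp$. Since $\|(I+\gamma G)^{-1}\|\le1$, its asymmetry satisfies $0<\varepsilon\le\pi\lambda$.

Let $x_0$ have equal positive coordinates. Then
$$x_0^\top Kx_0=\sum_{j=2}^{S-1}\frac1j\ge\ln S-1.$$
Along the trajectory $x\ge0$, so $q\ge1/2$ and $s\to\infty$. Since $K$ is nilpotent and $K^{S-2}x_0$ is a positive multiple of the first basis vector, $x(s)$ converges to that basis vector. Hence $q\to1/2$, and
$$\lim_{t\to\infty}(\mathcal L_t-\mathcal L_0)=\tfrac12\Big[\big(\tfrac12+\lambda x_0^\top Kx_0\big)^2-\tfrac14\Big]\ge\frac\lambda2(\ln S-1)\ge\frac{\ln S-1}{2\pi}\,\varepsilon.\qquad∎$$
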